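# On the Best Preconditioner in a Matrix Algebra and What Secant Pairs Reveal about It

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal L$ be an algebra of complex $n\times n$ matrices which contains $I$ and is closed under conjugate transposition, and let $A$ be hermitian positive definite. Any $k$ secant pairs $(\mathbf s,A\mathbf s)$ give a lower bound for the best condition number obtainable with a preconditioner in $\mathcal L$. We prove that, for the most informative choice of $k$ complex vectors $\mathbf s$, this bound is exact up to a factor depending only on $k$ and on the largest order $d$ of an irreducible block of $\mathcal L$. The smallest such factor is computed for all $d$ and $k$. It is $16/\pi^2$ for $d=k=1$, it is below $16/9$ whenever $k\ge d$, and in general it has order $1+d/k$.

## 1 Introduction

A matrix algebra $\mathcal L$ can stand in for a hermitian positive definite (hpd) matrix $A$ in two ways, both developed by Di Fiore, Fanelli and Zellini in [7]. In the conjugate gradient method it supplies a preconditioner. Its quality is then a global matter, measured by

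$$\kappa_{\mathcal L}(A)=\min\{\kappa\ge1:\ P\le A\le\kappa P\ \text{ for some hermitian }P\in\mathcal L\}.\tag{1.1}$$

In quasi-Newton methods it supplies Hessian approximations, and $A$ is seen only through secant pairs $(\mathbf s,\mathbf y)$, $\mathbf y=A\mathbf s$. Here the algebra is judged locally. For the algebra $sd\,U$ of all matrices diagonalized by a unitary $U$, the test (4.6) of [7], taken from [8], asks whether $P\mathbf s=\mathbf y$ has a positive definite solution in $\mathcal L$. Its failure is a signal to change the algebra.

Do the two judgements agree? An algebra might look adequate along every step, thanks to a different matrix each time, and yet contain no good preconditioner. To make the question precise, set

$$\nu_k(A)=\sup_{S\in\mathbb C^{n\times k}}\ \inf\{\kappa_{\mathcal L}(B):\ B\text{ hpd},\ BS=AS\}.\tag{1.2}$$

This is the best lower bound on $\kappa_{\mathcal L}(A)$ that can be deduced from $k$ secant pairs. For $\mathcal L=sd\,U$ and $k=1$ the answer is

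$$\frac{\nu_1+1}{2\sqrt{\nu_1}}=\max_{\mathbf s\ne\mathbf 0}\frac{\sum_i|(U^*\mathbf s)_i|\,|(U^*A\mathbf s)_i|}{\mathbf s^*A\mathbf s},\qquad \nu_1\le\kappa_{\mathcal L}(A)\le\frac{16}{\pi^2}\,\nu_1,\tag{1.3}$$

and no smaller constant works for all $n$.

The basic properties of the best least squares (l.s.) fit extend from $sd\,U$ to the non commutative \*spaces of [9], [7], which include all group algebras. Inequality (1.3) does not extend with any absolute constant. For a \*space, the number of pairs needed to see $\kappa_{\mathcal L}(A)$ within a factor 2 is proportional to the largest order of its irreducible blocks.

The closest earlier work concerns diagonal scaling. Forsythe and Straus [11] and Bauer [4] related optimal scaling to pairs of vectors whose entries have equal moduli. Such pairs give the lower bound called $\beta_1$ below, and McCarthy and Strang [15] showed that this kind of bound need not be attained. A recent theorem of Tselishchev on frames [19] implies $\kappa_{\mathcal L}\le4\beta_1$ for diagonal $\mathcal L$. He observes that Gaussian variables improve his constant, and leaves open its best value and its growth for blocks of higher rank. Both questions are settled here as a by-product. Algorithms for optimal diagonal and block diagonal preconditioning are studied in [14], [10].

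We use Gaussian rounding, as in the little Grothendieck theorem [16], in its rank constrained and matrix valued versions [5], [3], and in [19]. The additional ingredients are an exact formula for $\nu_k$ and a comparison inequality for Gaussian matrices with arbitrarily correlated entries. The latter allows non commutative algebras to be treated without loss in the constant.

In Section 2, $\nu_k$ is expressed through the fits of matrices of rank at most $k$.

In Section 3, $\kappa_{\mathcal L}$ is bounded in terms of $\nu_k$.

In Section 4, the constants are shown to be the best possible, and \*spaces, group algebras and real transforms are examined. The constants are evaluated in the Appendix.

## 2 Secant Pairs and the Fit of Low Rank Matrices

Throughout, $\mathcal L\subset\mathbb C^{n\times n}$ is a *\*-algebra*, i.e. a matrix algebra containing $I$ and closed under conjugate transposition. The Frobenius norm is $\|\cdot\|_F$ and the sum of the singular values is $\|\cdot\|_1$. The best l.s. fit $\mathcal L_M$ is the orthogonal projection of $M$ on $\mathcal L$, so that

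$$\operatorname{tr}(P\mathcal L_M)=\operatorname{tr}(PM),\qquad P\in\mathcal L.\tag{2.1}$$

The choice $B=A$ in (1.2) gives $\nu_k\le\kappa_{\mathcal L}$. Our subject is the reverse inequality.

**Problem 2.1** *Estimate $C_k(\mathcal L)=\sup\{\kappa_{\mathcal L}(A)/\nu_k(A):A\text{ hpd}\}$.*

By the structure theorem for \*-algebras, in suitable orthonormal coordinates a vector of $\mathbb C^n$ is a list of blocks $(x_1,\dots,x_N)$, $x_j\in\mathbb C^{d_j\times m_j}$, and $\mathcal L$ consists of all maps $(x_j)\mapsto(P_jx_j)$ with $P_j\in\mathbb C^{d_j\times d_j}$. Call $d_j$ the *order* of the $j$-th block and $d=\max d_j$ the *degree* of $\mathcal L$.

**Example 1.** The circulant, $\tau$ and Hartley-type algebras, like all spaces $sd\,U$, have degree 1.

A \*space is an $n$-dimensional \*-algebra whose members $P$ are determined by one row $\mathbf v^TP$ [7, Theorem 2.6]. Then $P\bar{\mathbf v}=\mathbf 0$ implies $P=0$, which forces $m_j\ge d_j$. Since $\sum d_j^2=n=\sum d_jm_j$, a \*space has $m_j=d_j$ for all $j$.

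For a group matrix algebra the $d_j$ are the degrees of the irreducible representations. The dihedral algebra of [7, Example 5] has degree 2 for $n\ge6$. $\square$

For $X\in\mathbb C^{n\times k}$, let $X_j$ be the $d_j\times km_j$ matrix formed by placing side by side the $j$-th blocks of the columns of $X$. By (2.1), the blocks of $\mathcal L_{XX^*}$ are $X_jX_j^*/m_j$. We say that $X$ and $Y$ *have the same fit* if $\mathcal L_{XX^*}=\mathcal L_{YY^*}$. In this case $\|X\|_F=\|Y\|_F$. For $X,Y\in\mathbb C^{n\times k}$ define

$$F(X,Y)=\sum_j\|Y_j^*X_j\|_1 .$$

This symmetric function has the following properties.

(a) It is a seminorm in each argument, and $|\operatorname{tr}Y^*X|\le F(X,Y)\le\|X\|_F\|Y\|_F$.

(b) It depends only on the fits, since $\|Y_j^*X_j\|_1=\operatorname{tr}(Y_j^*X_jX_j^*Y_j)^{1/2}$.

(c) Some $Y'$ with the same fit as $Y$ satisfies $\operatorname{tr}X^*Y'=F(X,Y)$. Indeed, take $Y_j'=Y_jW_j$, with $W_j$ unitary and $X_j^*Y_jW_j\ge0$.

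The next lemma is Alberti's formula [2].

**Lemma 2.2** *We have $2F(X,Y)=\inf\{\operatorname{tr}X^*PX+\operatorname{tr}Y^*P^{-1}Y:\ P\in\mathcal L\text{ hpd}\}$.*

*Proof.* The bound $\|Y_j^*X_j\|_1\le\|P_j^{-1/2}Y_j\|_F\|P_j^{1/2}X_j\|_F$ gives one inequality. For the other, let $R=X_jX_j^*+\varepsilon I$, $Q=Y_jY_j^*+\varepsilon I$ and $P_j=R^{-1/2}(R^{1/2}QR^{1/2})^{1/2}R^{-1/2}$. Then $\operatorname{tr}P_jR$ and $\operatorname{tr}P_j^{-1}Q$ both equal $\operatorname{tr}(R^{1/2}QR^{1/2})^{1/2}$, which tends to $\|Y_j^*X_j\|_1$ as $\varepsilon\to0$. $\square$

**Lemma 2.3** *Let $P$ be hpd, $\nu\ge1$ and $S^*Y$ hermitian. There is a hermitian $B$ with $BS=Y$ and $P\le B\le\nu P$ if and only if*

$$\nu S^*PS+Y^*P^{-1}Y\le(\nu+1)S^*Y.\tag{2.2}$$

*Proof.* By congruence assume $P=I$. Put $Z=Y-\frac{\nu+1}2S$ and $h=\frac{\nu-1}2$. We look for a hermitian $E=B-\frac{\nu+1}2I$ with $ES=Z$ and spectral norm at most $h$. Inequality (2.2) reads $Z^*Z\le h^2S^*S$, so it is necessary.

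If it holds, $S\mathbf c\mapsto Z\mathbf c$ is a well defined symmetric operator of norm at most $h$ on the range of $S$. By Krein's theorem (see [6]), a symmetric operator defined on a subspace has a hermitian extension of the same norm. $\square$

**Theorem 2.4** *For every hpd $A$ and every $k\ge1$,*

$$\frac{\nu_k+1}{2\sqrt{\nu_k}}=\sigma_k:=\max_{0\ne S\in\mathbb C^{n\times k}}\frac{F(S,AS)}{\operatorname{tr}S^*AS}.\tag{2.3}$$

*Proof.* The function $(\nu+1)/(2\sqrt\nu)$ is increasing for $\nu\ge1$, and $\sigma_k\ge1$ by (a).

Let $\nu>\nu_k$. For every $S$, (2.2) holds with $Y=AS$ and some hpd $P\in\mathcal L$. Taking traces and applying Lemma 2.2 to $\sqrt\nu P$, we get $2\sqrt\nu\,F(S,AS)\le(\nu+1)\operatorname{tr}S^*AS$. This proves "$\ge$" in (2.3).

Now let $\nu\ge1$ satisfy $\lambda:=(\nu+1)/\sqrt\nu>2\sigma_k$, and fix $S\neq0$. The condition $BS=AS$ depends only on the range of $S$. So we may assume that $S$ has at most $k$ columns and $S^*AS=I$. Put $Y=AS$ and

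$$\mathcal G=\{H=H^*:\ H\ge S^*PS+Y^*P^{-1}Y\text{ for some hpd }P\in\mathcal L\}.$$

This set is convex, because inversion is operator convex.

Suppose $\lambda I\notin\mathcal G$. Then some hermitian $C\ne0$ satisfies $\operatorname{tr}CH\ge\lambda\operatorname{tr}C$ on $\mathcal G$. Since $\mathcal G$ is stable under addition of positive semidefinite matrices, $C\ge0$. Lemma 2.2 gives

$$\lambda\operatorname{tr}C\le2F(SC^{1/2},ASC^{1/2})\le2\sigma_k\operatorname{tr}C,$$

a contradiction.

Thus $S^*PS+Y^*P^{-1}Y\le\lambda S^*Y$ for some hpd $P\in\mathcal L$. This is (2.2) for $P/\sqrt\nu$. Hence $\nu_k\le\nu$ by Lemma 2.3. $\square$

**Example 2.** For $\mathcal L=sd\,U$ and $k=1$, (2.3) is the identity in (1.3). The quotient for a given pair costs two transforms. It equals 1 exactly when all products $\overline{(U^*\mathbf s)_i}(U^*\mathbf y)_i$ are nonnegative, so it measures how badly the test (4.6) of [7] fails. The function of $\nu_1$ in (1.3) is the Kantorovich constant, which also underlies the choice of eigenvalues in [7, (4.20)]. $\square$

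A simpler lower bound for $\kappa_{\mathcal L}$ comes from matrices which the fit cannot tell apart:

$$\beta_k(A)=\max\left\{\frac{\operatorname{tr}X^*AX}{\operatorname{tr}Y^*AY}:\ X,Y\in\mathbb C^{n\times k}\text{ nonzero, with the same fit}\right\}.$$

**Corollary 2.5** *We have $\beta_k(A)\le\nu_k(A)\le\kappa_{\mathcal L}(A)$.*

*Proof.* Let $X,Y$ have the same fit, with $\operatorname{tr}Y^*AY=1$ and $\operatorname{tr}X^*AX=u^2$, $u>1$. Set $S_\pm=Y\pm X/u$ and $T_\pm=Y/u\pm X$. Since

$$T_\pm T_\pm^*-S_\pm S_\pm^*=(1-u^{-2})(XX^*-YY^*),$$

$T_\pm$ and $S_\pm$ have the same fit. By (a) and (b),

$$\operatorname{Re}\operatorname{tr}S_\pm^*AT_\pm\le F(T_\pm,AS_\pm)=F(S_\pm,AS_\pm)\le\sigma_k\operatorname{tr}S_\pm^*AS_\pm .$$

Adding the two inequalities gives $2(u+1/u)\le4\sigma_k$. By (2.3), $u^2\le\nu_k$. $\square$

**Remark 1.** The fit $\mathcal L_A$ is the mean of $W^*AW$ over the unitary matrices $W$ commuting with $\mathcal L$. As $W\mathbf x$ and $\mathbf x$ have the same fit, $\beta_1^{-1}A\le\mathcal L_A\le\beta_1A$. This classical averaging argument gives $\kappa_{\mathcal L}\le\nu_1^2$ for every \*-algebra. A linear bound cannot be obtained by using $\mathcal L_A$ as the preconditioner: already for diagonal $\mathcal L$, it may give a condition number of order $\kappa_{\mathcal L}^2$ [14]. $\square$

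## 3 The Best Preconditioner Seen from $k$ Pairs

A random matrix is called *standard* if its entries are independent circular complex Gaussian variables with $\mathbb E|z|^2=1$. For independent standard $d\times k$ matrices $G,H$ set

$$c(d,k)=\frac1{dk}\,\mathbb E\|H^*G\|_1 .\tag{3.1}$$

Put $q(x)=\Gamma(x+\frac12)/\Gamma(x)$. The Appendix shows that

$$c(d,k)=\frac{2}{\sqrt\pi\,dk}\sum_{r=0}^{\min(d,k)-1}\frac1{4^r}\binom{2r}{r}\,q(d-r)\,q(k-r)^2 .\tag{3.2}$$

**Theorem 3.1** *Let $\mathcal L$ be a \*-algebra of degree $d$. For every hpd $A$ and every $k\ge1$,*

$$1+c(d,k)^2\,\big(\kappa_{\mathcal L}(A)-1\big)\le\beta_k(A)\le\nu_k(A)\le\kappa_{\mathcal L}(A).\tag{3.3}$$

*In particular $C_k(\mathcal L)\le c(d,k)^{-2}$.*

Together with Lemma 5.1, this gives the following

**Corollary 3.2** *For a \*-algebra of degree $d$ one has $C_k(\mathcal L)\le1+3d/k$. If $k\ge d$, then*

$$C_k(\mathcal L)<\Big(1-\frac d{4k}\Big)^{-2}\le\frac{16}9 .$$

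Table 1: The factor $c(d,k)^{-2}$

| | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| $d=1$ (spaces $sd\,U$) | $(4/\pi)^2\approx1.621$ | $1.281$ | $1.180$ |
| $d=2$ (dihedral algebra) | $(16/(3\pi))^2\approx2.882$ | $1.727$ | $1.426$ |
| $d=3$ | $(32/(5\pi))^2\approx4.150$ | $2.364$ | $1.753$ |

We shall draw the columns of $X$ and $Y$ at random in the two extreme eigenspaces of the optimally preconditioned matrix. The entries of a $d_j\times m_j$ block of such a column can be correlated in any way. The next lemma shows that the worst case is a block with only one nonzero column.

**Lemma 3.3** *Let $Z=\sum_lz_lA_l$, where $A_l\in\mathbb C^{d\times m}$ and $(z_l)$ is a standard vector, and let $R=\sum_lA_lA_l^*$. Let $Z_1,\dots,Z_k$ be independent copies of $Z$, and let $G$ be standard $d\times k$. For every matrix $M$ with $d$ columns,*

$$\mathbb E\big\|M[Z_1\ \cdots\ Z_k]\big\|_1\ge\mathbb E\|MR^{1/2}G\|_1 .$$

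*Proof.* Consider

$$\psi(x)=\int_0^1\frac{1-e^{-xv}}v\,dv,\qquad x\ge0 .$$

This function is concave and vanishes at 0, so it is subadditive. For a standard scalar $z$,

$$\mathbb E\,\psi(x|z|^2)=\int_0^1\frac{x\,dv}{1+xv}=\log(1+x).$$

If $Q\ge0$ has eigenvalues $\lambda_i$ and $\mathbf h$ is standard, then $\mathbf h^*Q\mathbf h$ is distributed as $\sum\lambda_i|h_i|^2$. Concavity (with weights $\lambda_i/\operatorname{tr}Q$) and subadditivity give, respectively, the two inequalities

$$\log(1+\operatorname{tr}Q)\le\mathbb E\,\psi(\mathbf h^*Q\mathbf h)\le\log\det(I+Q).\tag{3.4}$$

Take $\mathbf h$ independent of $Z$. The quantity $\|Z^*\mathbf h\|^2$ is a hermitian form in $\mathbf h$ with matrix $ZZ^*$. It is also a positive semidefinite form in $(\bar z_l)$ with trace $\mathbf h^*R\mathbf h$. Apply the upper bound in (3.4) to the first form and the lower bound to the second:

$$\mathbb E\log\det(I+ZZ^*)\ge\mathbb E\,\psi(\|Z^*\mathbf h\|^2)\ge\mathbb E\log(1+\mathbf h^*R\mathbf h).\tag{3.5}$$

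Let $B$ be hpd, and use (3.5) for $B^{-1/2}MZ$ in place of $Z$. The matrices $B^{-1/2}MRM^*B^{-1/2}$ and $R^{1/2}M^*B^{-1}MR^{1/2}$ have the same nonzero eigenvalues. So, for a standard $\mathbf g\in\mathbb C^d$,

$$\mathbb E\log\det(B+MZZ^*M^*)\ge\mathbb E\log\det(B+MR^{1/2}\mathbf g\mathbf g^*R^{1/2}M^*).$$

Now replace $Z_1,\dots,Z_k$, one at a time, by the columns of $R^{1/2}G$. At each replacement condition on the other $k-1$ terms, and let $B$ be $t^2I$ plus their contribution. It follows that, for every $t>0$, the mean of $\log\det(I+t^{-2}KK^*)$ is at least as large for $K=M[Z_1\cdots Z_k]$ as for $K=MR^{1/2}G$. Conclude with the identity

$$\|K\|_1=\frac1\pi\int_0^\infty\log\det(I+t^{-2}KK^*)\,dt.\qquad\square$$

We also need the following bound. If $R\ge0$ has order at most $d$, and $G,H$ are independent and standard with $k$ columns, then

$$\mathbb E\|H^*RG\|_1\ge k\,c(d,k)\operatorname{tr}R.\tag{3.6}$$

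To see this, border $R$ with zeros up to order $d$. The left side is convex in $R$ and invariant under unitary similarity. Hence it does not increase when $R$ is replaced by its unitary mean $(\operatorname{tr}R/d)I$.

*Proof of Theorem 3.1.* By Corollary 2.5 only the first inequality remains, and we may assume $\kappa=\kappa_{\mathcal L}(A)>1$. Both $\kappa_{\mathcal L}$ and $\beta_k$ are invariant under congruence by invertible matrices of $\mathcal L$. If $P$ is optimal in (1.1), replace $A$ by $P^{-1/2}AP^{-1/2}$. Then $I\le A\le\kappa I$, and by minimality the eigenspaces $E_+$ and $E_-$ of the eigenvalues $\kappa$ and $1$ are nonzero.

We first derive the optimality condition, known in the diagonal case [17]. Consider the compact convex sets

$$\mathcal K_\pm=\{\mathcal L_M:\ M\ge0,\ \operatorname{tr}M=1,\ \operatorname{range}M\subset E_\pm\}.$$

Suppose they are disjoint. By strict separation, (2.1) and $I\in\mathcal L$, some hermitian $D\in\mathcal L$ is positive definite on $E_+$ and negative definite on $E_-$. For small $\varepsilon>0$ we then have

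$$I+\varepsilon D<A<\kappa(I+\varepsilon D),$$

against the minimality of $\kappa$.

So there are $n\times n$ matrices $X^0,Y^0$ with the same fit, with Frobenius norm 1, and with columns in $E_+$ and $E_-$ respectively. Put $R_j=X^0_j(X^0_j)^*=Y^0_j(Y^0_j)^*$, so that $\sum\operatorname{tr}R_j=1$.

Let $X=X^0G^0$ and $Y=Y^0H^0$, with $G^0,H^0$ independent and standard $n\times k$. Both $X_j$ and $Y_j$ have the form $[Z_1\cdots Z_k]$ of Lemma 3.3, with $R=R_j$. Apply the lemma first conditionally on $Y$, then conditionally on the resulting matrix $G$, and use (3.6):

$$\mathbb E\|Y_j^*X_j\|_1\ge\mathbb E\|Y_j^*R_j^{1/2}G\|_1\ge\mathbb E\|H^*R_jG\|_1\ge k\,c(d,k)\operatorname{tr}R_j .$$

Thus $\mathbb E F(X,Y)\ge k\,c(d,k)$, whereas $\mathbb E\|X\|_F\|Y\|_F\le k$. Choosing a suitable realization and normalizing, we obtain $X,Y\in\mathbb C^{n\times k}$ with columns in $E_+$ and $E_-$ such that

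$$\|X\|_F=\|Y\|_F=1,\qquad F(X,Y)\ge c(d,k).$$

In particular $c(d,k)\le1$.

Take $Y'$ as in (c), and let $\Pi$ be the orthogonal projection on $E_+$. Then $\|\Pi Y'\|_F\ge\operatorname{tr}X^*Y'\ge c(d,k)$. Since $A\ge I+(\kappa-1)\Pi$,

$$\operatorname{tr}Y'^*AY'\ge1+(\kappa-1)\,c(d,k)^2,\qquad\operatorname{tr}Y^*AY=1 .$$

As $Y'$ and $Y$ have the same fit, (3.3) follows. $\square$

## 4 Optimality of the Constants

**Theorem 4.1** *Given $d,k\ge1$ and $\varepsilon>0$, there is $N_0$ such that every \*-algebra of degree $d$ with at least $N_0$ blocks of order $d$ satisfies*

$$c(d,k)^{-2}-\varepsilon\le C_k(\mathcal L)\le c(d,k)^{-2}.$$

So the first two rows of Table 1 are the limits of $C_k(\mathcal L)$, as $n\to\infty$, for the spaces $sd\,U$ and for the dihedral algebra. All our lower bounds come from matrices with at most three distinct eigenvalues.

**Lemma 4.2** *Let $\mathcal X,\mathcal Y$ be orthogonal subspaces of $\mathbb C^n$. Assume that:*

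*(i) some nonzero matrices $X^0,Y^0$, with columns in $\mathcal X$ and $\mathcal Y$ respectively, have the same fit;*

*(ii) $F(X,Y)\le\omega\|X\|_F\|Y\|_F$ for all $X,Y\in\mathbb C^{n\times k}$ with columns in $\mathcal X$ and $\mathcal Y$ respectively.*

*Then $C_k(\mathcal L)\ge\omega^{-2}$.*

*Proof.* For $t\ge1$ let $A$ act as $t^2$ on $\mathcal X$, as $t^{-2}$ on $\mathcal Y$, and as the identity on $(\mathcal X+\mathcal Y)^\perp$. If $P\in\mathcal L$ and $P\le A\le\kappa P$, then

$$t^2\|X^0\|_F^2\le\kappa\operatorname{tr}(X^0)^*PX^0=\kappa\operatorname{tr}(Y^0)^*PY^0\le\kappa t^{-2}\|Y^0\|_F^2 .$$

Hence $\kappa_{\mathcal L}(A)\ge t^4$.

If $\operatorname{tr}S^*AS=1$, split $A^{1/2}S=X+Y+Z$ along the three subspaces. Then

$$S=tY+(Z+X/t),\qquad AS=tX+(Z+Y/t),\qquad\|X\|_F^2+\|Y\|_F^2+\|Z\|_F^2=1 .$$

By (a) and (ii), $F(S,AS)\le\omega t^2/2+2t+1$. Theorem 2.4 gives $\sqrt{\nu_k}\le2\sigma_k\le\omega t^2+4t+2$. Let $t\to\infty$. $\square$

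*Proof of Theorem 4.1.* Let $p\ge\max(d,k)$ and let $G,H$ be independent standard $d\times p$ matrices. Write

$$G=(GG^*)^{1/2}V,\qquad H=(HH^*)^{1/2}W .$$

The matrices $V,W$ have orthonormal rows, are uniformly distributed, and are independent of $GG^*,HH^*$. By unitary invariance $\mathbb E(GG^*)^{1/2}=\mu_pI$. Since $GG^*/p\to I$ in mean, $\mu_p^2/p\to1$.

Let $\xi,\eta\in\mathbb C^{p\times k}$ have Frobenius norm 1. Jensen's inequality, conditionally on $V,W$, gives

$$\mu_p^2\,\mathbb E\|\eta^*W^*V\xi\|_1\le\mathbb E\|\eta^*H^*G\xi\|_1=\mathbb E\|D^{1/2}H'^*G'C^{1/2}\|_1 .$$

Here $C=\xi^*\xi$ and $D=\eta^*\eta$ have trace 1, and $G',H'$ are independent and standard $d\times k$.

Since $\|KC^{1/2}\|_1=\operatorname{tr}(KCK^*)^{1/2}$, the last mean is concave in $C$. It is also invariant under unitary similarity of $C$, and the same holds for $D$. It is therefore largest at $C=D=I/k$, where it equals $d\,c(d,k)$. Thus

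$$\mathbb E\|\eta^*W^*V\xi\|_1\le\frac{d\,c(d,k)}{\mu_p^2},\qquad\mathbb E\|V\xi\|_F^2=\mathbb E\|W\eta\|_F^2=\frac dp .\tag{4.1}$$

Take independent copies $(V_i,W_i)$, $i=1,\dots,\ell$, and select $2\ell$ blocks of order $d$. Define two subspaces as follows.

- $\mathcal X$ consists of the vectors whose selected blocks $2i-1$ and $2i$ both have first column $V_i\mathbf a$, with $\mathbf a\in\mathbb C^p$ independent of $i$.
- $\mathcal Y$ consists of the vectors in which these first columns are $W_i\mathbf b$ and $-W_i\mathbf b$, with $\mathbf b\in\mathbb C^p$.

All other entries are zero. The signs make $\mathcal X$ and $\mathcal Y$ orthogonal. Letting $\mathbf a$ and $\mathbf b$ run over the canonical basis gives matrices $X^0,Y^0$ with the same fit, because $V_iV_i^*=W_iW_i^*=I$.

For $X,Y$ with $k$ columns and coefficient matrices $\xi,\eta$,

$$F(X,Y)=2\sum_i\|\eta^*W_i^*V_i\xi\|_1,\quad\|X\|_F^2=2\sum_i\|V_i\xi\|_F^2,\quad\|Y\|_F^2=2\sum_i\|W_i\eta\|_F^2 .$$

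The summands are uniformly Lipschitz on the product of the two unit spheres. So the law of large numbers holds uniformly in $(\xi,\eta)$. By (4.1), for any $\delta>0$ and large $\ell$, some realization satisfies Lemma 4.2(ii) with $\omega=c(d,k)\,p/\mu_p^2+\delta$. Choose $p$ large and $\delta$ small, and put $N_0=2\ell$. $\square$

### \*Spaces and group algebras

In a \*space a single large block already produces a large gap. The construction is akin to the gaps between norms and completely bounded norms of elementary operators [18].

**Theorem 4.3** *Every \*space of degree $d$ satisfies*

$$\frac{d-1}k\le C_k(\mathcal L)\le1+\frac{3d}k .$$

*Proof.* The upper bound is in Corollary 3.2. For the lower bound assume $d\ge2$. By Example 1 there is a block of size $d\times d$; let $E_{il}$ be its matrix units. Put

$$D=\sum_{i<d}E_{ii},\qquad\mathcal X=\operatorname{Span}\{E_{id}:i<d\},\qquad\mathcal Y=\operatorname{Span}\{D\}.$$

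These subspaces are orthogonal, and Lemma 4.2(i) holds since $\sum_{i<d}E_{id}E_{id}^*=DD^*$.

Let $X,Y$ have $k$ columns in $\mathcal X,\mathcal Y$. In the chosen block, $X_j$ has rank at most $k$ and $Y_j$ has spectral norm $\|Y\|_F/\sqrt{d-1}$. Therefore

$$F(X,Y)\le\frac{\|Y\|_F}{\sqrt{d-1}}\,\|X_j\|_1\le\sqrt{\frac k{d-1}}\;\|X\|_F\|Y\|_F .$$

Apply Lemma 4.2. $\square$

Thus, for each \*space, the least $k$ with $C_k(\mathcal L)\le2$ lies between $(d-1)/2$ and $d$.

**Corollary 4.4** *(i) For a family of finite groups, the constants $C_1$ of the group matrix algebras are bounded if and only if the groups have abelian subgroups of bounded index.*

*(ii) The supremum of $C_d(\mathcal L)$ over all group matrix algebras, $d$ being the degree of $\mathcal L$, is $16/9$.*

*Proof.* (i) The largest irreducible degree $d$ is at most the index of any abelian subgroup. Conversely, by the theorem of Isaacs and Passman, there is an abelian subgroup whose index is bounded in terms of $d$ [13, Chapter 12]. Apply Theorem 4.3.

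(ii) The affine group of the field with $p$ elements has $d=p-1$. Its direct product with a cyclic group of order $N$ has the same $d$, and at least $N$ blocks of order $d$. Apply Corollary 3.2 and Theorem 4.1, and note that $c(d,d)\to3/4$ by Lemma 5.1. $\square$

### Real transforms

The $\tau$ and Hartley-type transforms are real, and in minimization so are the steps.

**Proposition 4.5** *Let $\mathcal L=sd\,U$ with $U$ real orthogonal. Restrict $A,B,S,X,Y$ to real matrices in the definitions of $\nu_k$, $\beta_k$ and $C_k$. Then Theorems 2.4, 3.1 and 4.1 hold with $c(1,k)$ replaced by $\frac2k\,q(k/2)^2$. In particular*

$$\nu_1(A)\le\kappa_{\mathcal L}(A)\le\frac{\pi^2}4\,\nu_1(A),$$

*and no smaller constant works for all $n$.*

*Proof.* Take $U=I$, so that $X_j$ is the $j$-th row of $X$. The proofs in Section 2, the separation argument in Theorem 3.1 and Lemma 4.2 work over the reals.

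Use real Gaussian matrices throughout. In Theorem 3.1, $X_j$ and $Y_j$ are then $\sqrt{R_j}$ times independent standard real $k$-vectors, whose mean length is $\sqrt2\,q(k/2)$. So $\mathbb E\|Y_j^TX_j\|_1=2q(k/2)^2R_j$, and Lemma 3.3 is not needed. In Theorem 4.1, orthogonal invariance replaces unitary invariance, and $\mathbb E\|H'^TG'\|_1=2q(k/2)^2$. $\square$

**Remark 2.** Let $\Phi$ be a linear map from the complex algebra $\ell^\infty_N$ to matrices, with $\operatorname{rank}\Phi(\mathbf e_j)\le r$ for all $j$. Tselishchev [19, Section 2.6] asks about the best constant in $\|\Phi\|_{cb}\le K(r)\|\Phi\|$, having proved $K(1)\le2$. The answer is

$$K(r)=\frac1{c(r,1)}=\frac{2\,r!}{\sqrt\pi\,\Gamma(r+\frac12)},\qquad K(1)=\frac4\pi .$$

Indeed, by trace duality, $\|\Phi\|_{cb}$ is the supremum of $\sum_j\|\eta^*\Phi(\mathbf e_j)\xi\|_1$ over matrices $\xi,\eta$ of Frobenius norm 1, and $\|\Phi\|$ is the same supremum over vectors. By (3.6) and the singular value decomposition, $\mathbb E|\mathbf h^*T\mathbf g|\ge c(r,1)\|T\|_1$ whenever $\operatorname{rank}T\le r$. Testing $\Phi$ on $\xi\mathbf g$ and $\eta\mathbf h$ gives $K(r)\le1/c(r,1)$.

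Conversely, take $\Phi(\mathbf e_j)=W_j^*V_j$, with $V_j,W_j$ as in Theorem 4.1 for $d=r$, $k=1$. The choice $\xi=\eta=I/\sqrt p$ gives $\|\Phi\|_{cb}\ge Nr/p$. By (4.1), almost surely $\limsup_N\|\Phi\|/N\le r\,c(r,1)/\mu_p^2$. Let $p\to\infty$. $\square$

Two questions are not settled by these results.

**Problem 1:** The matrices in Lemma 4.2 are very ill conditioned. What is the best constant in (3.3) when $\kappa_{\mathcal L}(A)$ is prescribed, and in particular when it is close to 1?

**Problem 2:** Theorem 3.1 shows that revealing steps exist. Under what assumptions do the steps of an $\mathcal LQN$ method come within a constant factor of the maximum in (2.3)?

## 5 Appendix

**Lemma 5.1** *The number $c(d,k)$ defined in (3.1) is given by (3.2). It satisfies*

$$c(d,k)>1-\frac d{4k},\qquad c(d,k)^{-2}\le1+\frac{2d}k+\frac1{k^2}.$$

*If $k\ge d$, then also $c(d,k)\le1-\frac{d-1}{4k}$.*

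*Proof.* Put $M=G^*HH^*G$ and $(x)_p=\Gamma(x+p)/\Gamma(x)$. We claim that, for real $p>0$,

$$\mathbb E\operatorname{tr}M^p=\frac1{\Gamma(p+1)}\sum_{r=0}^{\min(d,k)-1}(-1)^r\binom{p-1}r(d-r)_p\,(k-r)_p^2 .\tag{5.1}$$

First let $p$ be an integer. For a partition $\lambda$, let $s_\lambda$ be the Schur function of the eigenvalues, and let $[k]_\lambda=\prod_{(i,j)\in\lambda}(k+j-i)$. We use the classical identity

$$\mathbb E\,s_\lambda(G^*RG)=[k]_\lambda\,s_\lambda(R),\qquad R\ge0,$$

for a standard $d\times k$ matrix $G$ (see [12]). Applied twice, it gives $\mathbb E\,s_\lambda(M)=[k]_\lambda^2\,s_\lambda(I_d)$.

Moreover, $\operatorname{tr}M^p=\sum_{r<p}(-1)^rs_{(p-r,1^r)}(M)$. For the hook $\lambda=(p-r,1^r)$ one has $s_\lambda(I_d)=\binom{p-1}r[d]_\lambda/p!$. Also $[k]_\lambda=(k-r)_p$ if $r<k$, and $[k]_\lambda=0$ otherwise. This proves (5.1) for integers.

For general $p$, note that $\|G\|_F^2$ and $\|H\|_F^2$ are Gamma variables of parameter $dk$, independent of the normalized matrices. Hence $\mathbb E\operatorname{tr}M^p=(dk)_p^2f(p)$, where $f(p)$ is the same mean for the normalized matrices. Their eigenvalues lie in $[0,1]$, so $f$ is bounded and analytic in $\operatorname{Re}p>0$.

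The right side of (5.1), divided by $(dk)_p^2$, is a rational function of $p$ without poles in $\operatorname{Re}p\ge0$. Its difference from $f$ has polynomial growth and vanishes at the positive integers. By Carlson's theorem it is zero. So (5.1) holds, and $p=\frac12$ gives (3.2).

Now set

$$w_r=\frac2{\sqrt\pi\,d}\,4^{-r}\binom{2r}r\,q(d-r),\qquad0\le r<d,$$

so that $k\,c(d,k)=\sum_{r<\min(d,k)}w_r\,q(k-r)^2$. The expansions

$$\sum_r4^{-r}\binom{2r}rz^r=(1-z)^{-1/2},\qquad\frac2{\sqrt\pi}\sum_jq(j+1)z^j=(1-z)^{-3/2}$$

give $\sum w_r=1$ and $\sum rw_r=(d-1)/4$.

For integers $j\ge1$ we have $j-\frac14<q(j)^2\le j$. The upper bound is the log-convexity of $\Gamma$. For the lower bound, $q(j)^2/(j-\frac14)$ tends to 1 and is strictly decreasing, since

$$(j+\tfrac12)^2(j-\tfrac14)=j^2(j+\tfrac34)-\tfrac1{16}.$$

As $k-r-\frac14<0$ for $r\ge k$, we obtain

$$k\,c(d,k)>\sum_{r<d}w_r\big(k-r-\tfrac14\big)=k-\frac d4 .$$

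If $k\ge d$, we likewise obtain $k\,c(d,k)\le\sum w_r(k-r)=k-(d-1)/4$.

Finally, (5.1) gives $\mathbb E\operatorname{tr}M=dk^2$ and $\mathbb E\operatorname{tr}M^2=dk^2(k^2+2dk+1)$. Hölder's inequality

$$(\mathbb E\operatorname{tr}M)^3\le(\mathbb E\operatorname{tr}M^{1/2})^2\;\mathbb E\operatorname{tr}M^2$$

yields the bound on $c(d,k)^{-2}$. $\square$

Moment formulas of the type (5.1) are known for products of Gaussian matrices [1], and the proof is included to cover the exponent $\frac12$ in the present notation. Up to normalization, $c(d,k)$ is the mean root fidelity of two random quantum states studied in [20], where the limit $3/4$ also appears.
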